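# Convergence and Sharp Error Bounds for the Feedback Controls of the Upwind Markov Chain Method on Domains with Curved Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feedback controls produced by the upwind Markov chain approximation, with grid spacing $h$, of a deterministic exit time problem. The running cost is positive, is quadratic and uniformly convex in the control, and has $C^2$ coefficients. Dupuis and Szpiro proved that these controls converge on regions of strong regularity which meet the boundary in a lattice hyperplane. For any bounded domain satisfying a uniform exterior cone condition, we prove convergence at every interior point where the value function is differentiable. On compact subsets of a region of strong regularity the error is $O(\sqrt{h/d})$, where $d$ is the distance to the boundary, and this order is attained on a disc. For $1\le p<2$, the $L^p$ error on the whole domain is $O(\sqrt{h\log(1/h)})$, and it is $O(\sqrt h)$ under a uniform exterior ball condition. The last order is optimal among bounds that are uniform under rotations of the domain.

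## 1 Introduction

In this paper, we establish convergence and error bounds for the feedback controls computed by a standard Markov chain method. The problem being approximated is to steer a point out of a bounded domain $G\subset\mathbb R^n$ at least cost, where the control is the velocity and the running cost is quadratic in the control. The method belongs to the family described in [10] and was analyzed by Boué and Dupuis [4]. It replaces the trajectory by a nearest neighbor chain on a lattice of spacing $h$. We write $V^0,u^0$ for the value function and optimal feedback of the limit problem, and $V^h,u^h$ for those of the chain.

Since $u^h$ depends on difference quotients of $V^h$ over a single grid step, even the estimate $V^h-V^0=O(h)$ would not imply that it converges. Dupuis and Szpiro [8, Theorem 5.5 and Corollary 5.6] proved that $u^h\to u^0$ uniformly on compact subsets of a region of strong regularity. This is a set on which $V^0$ is smooth and which contains the optimal trajectories issued from it. Their theorem requires the region to meet $\partial G$ in a hyperplane of the lattice. It gives no rate and makes no assertion outside such regions. In the sequel [17], they obtained asymptotic expansions and second order methods on regions of strong regularity, under additional assumptions.

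We remove both the flatness of the boundary and the smoothness of $V^0$. Our main result, Theorem 5.3, assumes only a uniform exterior cone condition on $G$. It states that $u^h\to u^0$ at every point of $G$ where $V^0$ is differentiable, for every selection of the discrete minimizers, and it gives a pointwise error bound.

Two consequences are drawn in Corollary 5.4. First, on a compact subset of any region of strong regularity, the error at distance $d$ from the boundary is $O(\sqrt{h/d})$. Second, the error is $O(\sqrt{h\log(1/h)})$ almost everywhere and in $L^p(G)$ for $1\le p<2$. The logarithm disappears under a uniform exterior ball condition, and hence for convex domains and $C^{1,1}$ domains. Convergence in $L^1(G)$ was observed numerically in [8], but does not follow in general from the theorem proved there.

The exponent $1/2$ reflects the staircase that the lattice makes of the boundary. For the distance function of a disc, we show that the order $\sqrt{h/d}$ is attained on every scale from $d\approx h$ to a fixed positive distance. Thus the method is not first order accurate for the controls, even on interior sets where $V^0$ is analytic. The example also shows that uniform convergence up to the boundary, as in [8], fails without flatness. Slightly rotated squares show that the $L^p$ order $\sqrt h$ cannot be improved uniformly in the orientation of the domain. We do not know whether the logarithm is needed under the cone condition alone.

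For the flat setting of [8], we give a short proof of a uniform $O(h)$ bound, so that our results contain the theorem of [8]. First order accuracy goes back to [17], under the hypotheses made there, and we do not claim that order as new.

Convergence of numerical derivatives is known in some other settings. Soga [15] treats schemes of Lax–Friedrichs type for the Cauchy problem. Inoue et al. [9] consider an upwind scheme for finite horizon problems with more general dynamics, on a one dimensional periodic domain with $C^2$ terminal cost. Using discrete semiconcavity, they prove $L^1$ convergence of the difference quotients and almost everywhere convergence of the controls along a subsequence. They leave higher dimensions open. Semiconcavity also underlies the first order estimates for value functions in [1, 3, 11].

In those works the semiconcavity is inherited from the data. A staircase boundary has no such regularity, so here it must be generated by the scheme. Our key estimate, Lemma 4.1, shows that this happens in the coordinate directions on an arbitrary domain. It is a stationary, multidimensional relative of the discrete Oleinik inequality for scalar conservation laws [5]. The idea of combining a one sided derivative bound with a weaker error estimate is familiar from that subject [13]. The auxiliary bounds on $V^h$ in Lemma 4.3 are analogous to results for viscous approximations, where a logarithmic factor appears in general [7] and disappears at points of second order regularity [12].

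Sections 2 and 3 describe the limit problem and its approximation. Section 4 contains the estimates on $V^h$. The results on the controls are proved in Section 5, and Section 6 gives the examples that establish sharpness.

Our notation is as follows. The Euclidean and $l^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $B_r(x)$ is an open ball. The distance from $x$ to $\mathbb R^n\setminus G$ is $d(x)$. We put $s^\pm=\max(\pm s,0)$ and

$$D_i^{h,+}f(x)=\frac{f(x+he_i)-f(x)}h,\qquad D_i^{h,-}f(x)=\frac{f(x)-f(x-he_i)}h .$$

Throughout, $0<h\le 1/2$. Unless we say otherwise, $C$ denotes a constant that may change from line to line and depends only on $n$, the running cost, the diameter of $G$, and the parameters in Assumption 2.1.

## 2 Deterministic Control Problem

Let $G\subset\mathbb R^n$ be bounded and open. The following uniform exterior cone condition is in force throughout.

**Assumption 2.1** *There are $\alpha\in(0,1)$ and $s_0>0$ such that for each $z\in\partial G$ some unit vector $\omega$ satisfies $B_{\alpha s}(z+s\omega)\cap G=\emptyset$ for all $0<s\le s_0$.*

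We say that $G$ satisfies the *exterior ball condition* with radius $\rho_0\in(0,1]$ if each point of $\partial G$ belongs to a closed ball of radius $\rho_0$ that is disjoint from $G$. This is assumed only where stated.

The running cost is

$$L(x,u)=\tfrac12\big\langle u-b(x),a^{-1}(x)(u-b(x))\big\rangle+c(x),$$

where $a,b,c$ are $C^2$ near $\overline G$, the matrix $a$ is symmetric positive definite, and $c>0$ on $\overline G$. Values outside $\overline G$ affect neither $V^0$ nor $V^h$. We therefore extend the coefficients to $\mathbb R^n$ so that they keep these properties and are constant outside a ball. There are then constants $0<\kappa\le K$ such that

$$L(x,u)\ge\kappa(1+\|u\|^2)\ \text{ for all }u,\qquad L(x,u)\le K\ \text{ for }\|u\|\le1,$$

and the derivatives of $L$ satisfy

$$\|L_x\|+\|L_{xx}\|\le C(1+\|u\|^2),\qquad \|L_{xu}\|\le C(1+\|u\|),\qquad\|L_{uu}\|\le C.\tag{2.1}$$

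Let $S(x,y)$ be the infimum of $\int_0^TL(X,\dot X)\,dt$ over all $T\ge0$ and all absolutely continuous paths from $x$ to $y$. It is attained, by the direct method of the calculus of variations. The function $S$ satisfies the triangle inequality and

$$\kappa\|x-y\|\le S(x,y)\le K\|x-y\|,$$

so it is $K$-Lipschitz in each variable. If $\ell=\|x-y\|>0$, then a minimizer satisfies

$$\int_0^T(1+\|\dot X\|^2)\,dt\le K\ell/\kappa,\qquad \sup_t\|X(t)-y\|\le K\ell/\kappa,\qquad T\ge\kappa\ell/K.\tag{2.2}$$

The last bound follows from the first and the Cauchy–Schwarz inequality.

For a closed set $F$, put $S(x,F)=\min_{y\in F}S(x,y)$. By dynamic programming (see [2]), $w=S(\cdot,F)$ satisfies the Dynamic Programming Equation (DPE)

$$\min_u\big[\langle u,Dw(x)\rangle+L(x,u)\big]=0\tag{2.3}$$

at every $x\notin F$ where it is differentiable. The minimizer is $u=b-aDw$.

The value function of the exit problem is $V^0=S(\cdot,\mathbb R^n\setminus G)$. It is $K$-Lipschitz on $\mathbb R^n$, positive in $G$, and zero elsewhere. Let $\mathcal D$ be the set of points of $G$ at which $V^0$ is differentiable. This set has full measure in $G$, and on it the optimal feedback control is

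$$u^0(x)=b(x)-a(x)DV^0(x).$$

It is classical that $\mathcal D$ is exactly the set of initial conditions with a unique optimal trajectory [6], although we will not use this fact.

The next lemma collects semiconcavity estimates of a standard type [6]. We include the proof because we need the form of the constants.

**Lemma 2.2** *Let $R_0=K+\operatorname{diam}G+2$. Each inequality below holds with some vector $q$ that does not depend on $z$.*

*(i) If $\|x-y\|\le R_0$ and $\|z\|\le R_0$, then*
$$S(x+z,y+z)\le S(x,y)+\langle q,z\rangle+C\|z\|^2.$$

*(ii) If also $x\ne y$, then each of $S(x+z,y)$ and $S(x,y+z)$ is bounded above by an expression*
$$S(x,y)+\langle q,z\rangle+C\|z\|^2/\|x-y\|.$$

*(iii) Let $B$ be a closed ball of radius $r\in[0,1]$ that meets $\partial G$ but not $G$, and let $w=S(\cdot,B)$. If $x\in G$ and $\|z\|\le w(x)/C$, then*
$$w(x+z)\le w(x)+\langle q,z\rangle+\frac{C\|z\|^2}{r+w(x)}.$$

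**Proof.** Let $\ell=\|x-y\|$, which we may take positive, and let $X$ be a minimizer for $S(x,y)$. Let $\chi(t)$ be one of $1$, $1-t/T$ and $t/T$. By (2.1), the cost of the path $X+\chi z$ is a function of $z$ whose Hessian is bounded by
$$C\int_0^T(1+\|\dot X\|^2+\dot\chi^2)\,dt.$$
Parts (i) and (ii) now follow from (2.2).

For (iii), choose $y\in B$ with $S(x,y)=w(x)$, so that $\kappa\ell\le w(x)\le K\ell$. If $\ell\ge\kappa r/K$, part (ii) suffices. Suppose that $\ell<\kappa r/K$. The point $y$ lies on $\partial B$. If $\nu$ is the outer normal of $B$ at $y$, then for every $v$,

$$\operatorname{dist}(y+v,B)\le\big(\langle\nu,v\rangle+\|v\|^2/2r\big)^+.\tag{2.4}$$

Since $\kappa\ell\le w(x)\le K\operatorname{dist}(x,B)$, we obtain $\langle\nu,x-y\rangle\ge\kappa\ell/2K$. Hence we can write $z=\theta(x-y)+\tau$ with $\tau\perp\nu$, where $\theta$ and $\tau$ are linear in $z$ and
$$|\theta|\le C\|z\|/\ell,\qquad \|\tau\|\le C\|z\|.$$
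The restriction on $z$ ensures that $|\theta|\le1/2$. The dilated path

$$t\mapsto y+\tau+(1+\theta)\big(X(t/(1+\theta))-y\big),\qquad 0\le t\le(1+\theta)T,$$

joins $x+z$ to $y+\tau$ at cost $(1+\theta)I(z)$, where

$$I(z)=\int_0^TL\big(X+\tau+\theta(X-y),\dot X\big)\,dt .$$

The displacement $\tau+\theta(X-y)$ is linear in $z$ and has norm at most $C\|z\|$. By (2.1) and (2.2), $I(z)\le w(x)+\langle g,z\rangle+C\ell\|z\|^2$ with $\|g\|\le C\ell$. Therefore
$$(1+\theta)I(z)\le w(x)+\theta w(x)+\langle g,z\rangle+C\|z\|^2.$$
By (2.4), it costs at most $K\|\tau\|^2/2r$ to continue from $y+\tau$ to $B$. Since $r\le 1$ and $w(x)\le\kappa r$, this proves (iii). ■

Our error bound involves two quantities attached to a point $x\in\mathcal D$. The first, $\Lambda(x)\in[1,\infty]$, is the least $\Lambda\ge1$ such that

$$V^0(y)\ge V^0(x)+\langle DV^0(x),y-x\rangle-\Lambda\|y-x\|^2\quad\text{for all }y\in\mathbb R^n.\tag{2.5}$$

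The second, $\rho(x)\in[0,1]$, is the largest $r\le1$ for which some closed ball $B$ of radius $r$ is disjoint from $G$ and satisfies $S(x,B)=V^0(x)$. Such a ball touches $\partial G$ at an optimal exit point.

We call a relatively open set $Q\subset\overline G$ a *region of strong regularity* if:

1. Every optimal trajectory that starts in $Q$ remains in $Q$ up to and including its exit time.
2. $V^0$ agrees on $Q$ with a function $\tilde V$ that is $C^3$ on an open neighborhood of $Q$.

The definition in [8] asks for more, so the regions considered there are included.

**Lemma 2.3** *Let $B_0$ be a compact subset of a region of strong regularity $Q$, and let $\Gamma$ be the union of $B_0$ and the optimal trajectories issued from it. Then $\Gamma$ is a compact subset of $Q$. Near each point of $Q\cap\partial G$ we have $D\tilde V\neq0$ and $G=\{\tilde V>0\}$. Moreover, $\Lambda$ and $1/\rho$ are bounded on $B_0\cap G$.*

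**Proof.** A point $y$ belongs to $\Gamma$ exactly when $S(x,y)+V^0(y)=V^0(x)$ for some $x\in B_0$. So $\Gamma$ is compact, and it lies in $Q$ by definition.

By continuity, $\tilde V$ satisfies (2.3) on all of $Q$. Since $c>0$, this forces $D\tilde V\ne0$. Each $z\in Q\cap\partial G$ therefore has a small neighborhood in which $\{\tilde V>0\}$ is connected. Within this neighborhood, that set contains all points of $G$ and no point of $\partial G$, so it coincides with $G$.

It follows that $\partial G$ is a $C^3$ hypersurface near the compact set $\Gamma\cap\partial G$, which bounds $1/\rho$. It also follows that $V^0=\tilde V^+\ge\tilde V$ near $B_0$. Taylor's formula then gives (2.5), with a uniform constant, for $y$ within a fixed distance of $x$. For the remaining $y$ we use the Lipschitz property. ■

## 3 Markov Chain Approximations

Let $G^h=h\mathbb Z^n\cap G$. Under the control $u$, the approximating chain jumps from $x$ to its neighbor $x\pm he_i$ at rate $u_i^\pm/h$. Its generator is

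$$\mathcal L^h_uf=\sum_{i=1}^n\big(u_i^+D_i^{h,+}f-u_i^-D_i^{h,-}f\big).$$

Let $V^h$ be the least expected running cost accumulated before the chain leaves $G^h$. We need only the following facts from [4] and [8, Section 3]. The function $V^h$ is finite and nonnegative, vanishes on $h\mathbb Z^n\setminus G^h$, and solves

$$\min_{u\in\mathbb R^n}\big[\mathcal L_u^hV^h(x)+L(x,u)\big]=0,\qquad x\in G^h.\tag{3.1}$$

We let $u^h(x)$ be any minimizer in (3.1). To regard $u^h$ as a function on $G$, we set it equal to zero at lattice points outside $G$ and put $u^h(x)=u^h([x])$. Here $[x]$ is the lattice point nearest to $x$, with a fixed rule for ties.

**Lemma 3.1** *On the lattice, $|D_i^{h,\pm}V^h|\le K$, $\|u^h\|\le C$, and $V^h\le C(d+h)$.*

**Proof.** The first two bounds are as in [8, Lemma 3.3]. Taking $u=\pm e_i$ in (3.1) gives $V^h(x)\le V^h(x\pm he_i)+Kh$ on $G^h$, and this inequality is trivial off $G^h$. Equation (3.1) then gives $\kappa\|u^h\|^2\le K\|u^h\|_1$.

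If $\sqrt n\,h/\alpha\le s_0$, Assumption 2.1 with $s=\sqrt n\,h/\alpha$ provides a lattice point outside $G$ within $d(x)+Ch$ of $x$. For larger $h$ the same holds because $G$ is bounded. The third bound now follows from the first. ■

We fix a constant $U$ that bounds $\|u^h\|$ and also bounds $\|b-ap\|$ for all $\|p\|\le K$.

**Lemma 3.2** *Let $P\subset G^h$, let $\partial^hP$ be the set of lattice points outside $P$ with a neighbor in $P$, and let $W$ be a function on $P\cup\partial^hP$.*

*(i) Suppose that $V^h\le W$ on $\partial^hP$, and that for each $x\in P$ some $u$ satisfies $\mathcal L_u^hW(x)+L(x,u)<0$. Then $V^h\le W$ on $P$.*

*(ii) Suppose that $V^h\ge W$ on $\partial^hP$, and that $\mathcal L_u^hW(x)+L(x,u)>0$ for $x\in P$ and $u=u^h(x)$. Then $V^h\ge W$ on $P$.*

**Proof.** At a positive maximum of $V^h-W$ over $P$, we have $\mathcal L^h_uV^h\le\mathcal L_u^hW$ for every $u$. In case (i), this contradicts (3.1). For (ii), use a positive maximum of $W-V^h$. ■

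The control is stable under perturbations of the difference quotients, even when the minimizer in (3.1) is not unique.

**Lemma 3.3** *For $x\in G^h$ and $p\in\mathbb R^n$,*
$$\|u^h(x)-b(x)+a(x)p\|\le C\max_{i,\pm}|D_i^{h,\pm}V^h(x)-p_i|.$$

**Proof.** Denote the maximum by $\varepsilon$, and let $\bar u=b(x)-a(x)p$. The expression minimized in (3.1) has the form
$$\tfrac12\langle u-\bar u,a^{-1}(u-\bar u)\rangle+R(u),\qquad |R(u)-R(u')|\le\varepsilon\|u-u'\|_1.$$
Comparing $u^h(x)$ with $\bar u$ gives $\|u^h(x)-\bar u\|^2\le C\varepsilon\|u^h(x)-\bar u\|$. ■

## 4 Preliminary Estimates

We begin with the discrete semiconcavity estimate. Its proof uses no regularity of $\partial G$.

**Lemma 4.1** *For all $x\in G^h$ and $i=1,\dots,n$,*
$$V^h(x+he_i)+V^h(x-he_i)-2V^h(x)\le\frac{Ch^2}{d(x)}.$$

**Proof.** Fix $i$, put $e=he_i$, and let
$$Z(x)=h^{-2}\big(V^h(x+e)+V^h(x-e)-2V^h(x)\big).$$
Let $M$ be the maximum of $dZ$ over $G^h$, attained at $x$. We may assume that $M>0$. Since $|Z|\le2K/h$, we have $M\le4K$ if $d(x)\le2h$. So suppose that $d(x)>2h$.

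Let $u=u^h(x)$. By reflection in the $i$th coordinate, we may assume that $u_i\ge0$. For $\lambda\ge0$, we test (3.1) with $u-\lambda e_i$ at $x+e$ and with $u+\lambda e_i$ at $x-e$. These controls push the two neighbors toward $x$. Subtracting twice the equality at $x$ gives

$$0\le\mathcal L^h_{u-\lambda e_i}V^h(x+e)+\mathcal L^h_{u+\lambda e_i}V^h(x-e)-2\mathcal L_u^hV^h(x)+C_1(h^2+\lambda^2).\tag{4.1}$$

The last term bounds the second difference of $L$, by (2.1) and $\|u\|\le U$.

A coordinate $j\ne i$ contributes $h^2(u_j^+D_j^{h,+}Z-u_j^-D_j^{h,-}Z)(x)$ to the generator terms in (4.1). For the $i$th coordinate, write $\delta_k=D_i^{h,+}V^h(x+ke)$, so that $\delta_k-\delta_{k-1}=hZ(x+ke)$. With $s=u_i-\lambda$, its contribution is

$$\begin{aligned}
s^+\delta_1-s^-\delta_0+(u_i+\lambda)\delta_{-1}-2u_i\delta_0
&=s^+(\delta_1-\delta_0)-(u_i+\lambda)(\delta_0-\delta_{-1})\\
&=h^2s^+D_i^{h,+}Z(x)-(u_i+\lambda-s^+)\,hZ(x).
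\end{aligned}$$

This identity holds whether or not the perturbation reverses the direction of the jump. Let $v$ be the vector $u$ with its $i$th component replaced by $s^+$. Since $s^+\le u_i$ and $Z(x)>0$, we have $\|v\|\le U$ and

$$0\le h^2\mathcal L_v^hZ(x)-\lambda hZ(x)+C_1(h^2+\lambda^2).$$

The choice $\lambda=hZ(x)/2C_1$ yields

$$\frac{Z(x)^2}{4C_1}\le C_1+\mathcal L_v^hZ(x).\tag{4.2}$$

Each neighbor $y$ of $x$ satisfies $Z(y)\le M/(d(x)-h)$, so $Z(y)-Z(x)\le2Mh/d(x)^2$. Multiplying (4.2) by $d(x)^2$, we find
$$\frac{M^2}{4C_1}\le C_1d(x)^2+2\sqrt n\,UM.$$
Hence $M\le C$. ■

The lemma lets us replace a difference over one grid step by differences over many steps.

**Corollary 4.2** *Let $x\in G^h$, and let $r\le d(x)/2$ be a positive multiple of $h$. For either choice of sign,*
$$\frac{V^h(x+re_i)-V^h(x)}r-\frac{Cr}{d(x)}\le D_i^{h,\pm}V^h(x)\le\frac{V^h(x)-V^h(x-re_i)}r+\frac{Cr}{d(x)}.$$

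**Proof.** Let $m=r/h$, and define $\delta_k$ as above. Lemma 4.1 gives $\delta_k\le\delta_{k-1}+Ch/d(x)$ for $|k|\le m$. The quotient on the left is the average of $\delta_0,\dots,\delta_{m-1}$, and the quotient on the right is the average of $\delta_{-m},\dots,\delta_{-1}$. The middle term is $\delta_0$ or $\delta_{-1}$. ■

To apply the corollary we need an upper bound for $V^h$ at one point and lower bounds at nearby points.

**Lemma 4.3** *(i) If $B$ is a closed ball of radius $r\in[0,1]$ that meets $\partial G$ but not $G$, then on $G^h$,*
$$V^h\le S(\cdot,B)+Ch\log\Big(2+\frac1{r+h}\Big).$$

*(ii) There is a constant $\varepsilon_0>0$ with the following property. If $1\le\Lambda\le\varepsilon_0/h$ and the paraboloid $\phi(y)=m-\Lambda\|y-x_*\|^2$ satisfies $\phi\le V^0$ on $\mathbb R^n$, then on $G^h$,*
$$V^h\ge\phi-Ch\log(2+\Lambda).$$

**Proof.** In each case we construct a comparison function for Lemma 3.2.

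*Upper Bound:* Put $w=S(\cdot,B)$ and $\sigma=r+h$. Consider the open set $O=\{y\in G:w(y)>C_2h\}$, where $C_2\ge1$ is so large that Lemma 2.2(iii) applies on $O$ with $\|z\|=h$. If $w$ is differentiable at $y\in O$, the vector $q$ in that lemma is $Dw(y)$. Then (2.3) provides $u$ with $\|u\|\le U$ and

$$\mathcal L_u^hw(y)+L(y,u)\le\frac{C_3h}{\sigma+w(y)}.\tag{4.3}$$

Points of differentiability are dense, so by continuity and compactness such a $u$ exists at every $y\in O$. We can increase $C_2$, without changing $C_3$, until $C_3/C_2\le\kappa/2$. Then (4.3) implies $\mathcal L_u^hw(y)\le-\kappa/2$.

Let $W=w+Ah\log(1+w/\sigma)+A'h$. By concavity of the logarithm,

$$\mathcal L_u^hW+L\le\Big(1+\frac{Ah}{\sigma+w}\Big)\mathcal L_u^hw+L\le\frac{(C_3-A\kappa/2)h}{\sigma+w}$$

on $O$, and this is negative if $A>2C_3/\kappa$. At lattice points outside $O$ we have $d\le C_2h/\kappa$. Lemma 3.1 therefore gives $V^h\le A'h\le W$ at those points, for a suitable constant $A'$. By Lemma 3.2(i), $V^h\le W$ everywhere. Since $w\le C$ on $G$, part (i) follows.

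*Lower Bound:* We may assume that $m>0$, in which case $x_*\in G$. Put $\sigma=1/\Lambda$ and

$$w(y)=\min_{x\in\mathbb R^n}\big[\Lambda\|x-x_*\|^2+S(x,y)\big].$$

This function is nonnegative and $K$-Lipschitz. The choice $x=y$ shows that $m-w\ge\phi$. The choice $x=x_*$ shows that $w\le\bar w:=K(\operatorname{diam}G+1)$ on $G^h\cup\partial^hG^h$. For $y\notin G$ we have $S(x,y)\ge V^0(x)\ge\phi(x)$, and hence $w(y)\ge m$.

Let $y\in G$, let $x$ attain the minimum, and put $\ell=\|x-y\|$. Comparison with $x_*$ gives $\Lambda\|x-x_*\|^2\le K\|x-x_*\|$. Thus $\|x-x_*\|\le K\sigma$, which implies $\ell\le R_0$ and $w(y)\le K^2\sigma+K\ell$.

If $\ell\le\sigma$, we bound $w(y+z)$ using the point $x+z$ and Lemma 2.2(i). If $\ell>\sigma$, we keep $x$ and use Lemma 2.2(ii). In both cases,

$$w(y+z)\le w(y)+\langle q,z\rangle+\frac{C\|z\|^2}{\sigma+w(y)},\qquad\|z\|\le1.$$

At a point of differentiability $q=Dw(y)$, and the inequality $w(y+tu)\le w(y)+S(y,y+tu)$ gives $\langle u,q\rangle\le L(y,u)$. Consequently,

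$$\mathcal L_u^hw(y)\le L(y,u)+\frac{C_4h}{\sigma+w(y)}\qquad\text{for }\|u\|\le U.\tag{4.4}$$

By continuity, (4.4) holds at every $y\in G$.

Now define
$$W=m-w+Ah\log\frac{\sigma+w}{\sigma+\bar w},\qquad \theta=\frac{Ah}{\sigma+w}.$$
Take $A=2C_4/\kappa$, and require $A\varepsilon_0\le1$ and $K\varepsilon_0\le1/2$. Since $h/\sigma\le\varepsilon_0$, we have $0<\theta\le1$. Using (4.4) and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain on $G^h$, for $\|u\|\le U$,

$$\mathcal L_u^hW+L\ge L-(1-\theta)\mathcal L_u^hw-C_5\varepsilon_0\theta\ge\theta\Big(\kappa-\frac{C_4}A-C_5\varepsilon_0\Big).$$

Here $C_5=\sqrt n\,UK^2$, so the right side is positive when $\varepsilon_0$ is small. On $\partial^hG^h$ we have $W\le m-w\le0$. Lemma 3.2(ii) gives
$$V^h\ge W\ge\phi-Ah\log(1+\bar w\Lambda)$$
on $G^h$, as required. ■

The lemma contains the convergence of the value functions, first proved in [4]:

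$$\max_{G^h}|V^h-V^0|\to0\qquad\text{as }h\to0.\tag{4.5}$$

To see this, fix $x\in G^h$. Apply part (i) with $B$ reduced to an optimal exit point for $x$. Apply part (ii) with $x_*=x$, $\Lambda=h^{-1/2}$ and $m=V^0(x)-K^2/4\Lambda$.

## 5 Convergence of the Feedback Controls

We now prove the main results, Theorem 5.3 and Corollary 5.4. The error at $x\in\mathcal D$ will be measured by

$$\eta_h(x)=\Big[h\Big(\Lambda(x)+\frac1{d(x)}\Big)\log\Big(2+\Lambda(x)+\frac1{\rho(x)+h}\Big)\Big]^{1/2}.$$

In view of Lemma 3.3, we first treat the difference quotients.

**Lemma 5.1** *Let $x\in\mathcal D$ and $1\le i\le n$.*

*(i) If $x^h\in G^h$ and $x^h\to x$ as $h\to0$, then $D_i^{h,\pm}V^h(x^h)\to D_iV^0(x)$.*

*(ii) $|D_i^{h,\pm}V^h([x])-D_iV^0(x)|\le C\eta_h(x)$.*

**Proof.** Fix $0<r<d(x)/2$, and apply Corollary 4.2 with multiples of $h$ that tend to $r$. By (4.5), every limit point $p_i$ of $D_i^{h,\pm}V^h(x^h)$ satisfies

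$$\frac{V^0(x+re_i)-V^0(x)}r-\frac{Cr}{d(x)}\le p_i\le\frac{V^0(x)-V^0(x-re_i)}r+\frac{Cr}{d(x)}.$$

Letting $r\to0$ proves (i).

For (ii), write $\eta=\eta_h(x)=\sqrt{hN\lambda}$, where $N=\Lambda(x)+1/d(x)$ and $\lambda\ge1$ is the logarithm in the definition. The left side of (ii) is at most $2K$, so we may assume that $\eta\le\eta_0$ for a small constant $\eta_0$. Then $hN\le\eta_0^2$ and

$$h\le\frac{h\lambda}\eta=\frac\eta N\le\eta_0d(x).$$

Choose a multiple $r$ of $h$ in $[\eta/N,2\eta/N]$, and put $y=[x]$. If $\eta_0$ is small enough, then $\Lambda(x)\le\varepsilon_0/h$ and $d(y)\ge d(x)/2\ge2r$.

Apply Lemma 4.3(i) to the ball that defines $\rho(x)$, and Lemma 4.3(ii) to the paraboloid in (2.5). Since $\|y-x\|\le\sqrt n\,h$, we get

$$\begin{aligned}V^h(y)&\le V^0(x)+Ch\lambda,\\ V^h(y\pm re_i)&\ge V^0(x)\pm rD_iV^0(x)-C\Lambda(x)r^2-Ch\lambda.\end{aligned}$$

Corollary 4.2 now bounds the left side of (ii) by $C(Nr+h\lambda/r)\le C\eta$. ■

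For estimates on the whole domain, we need to know that $\Lambda$ and $1/d$ are rarely large.

**Lemma 5.2** *For $0<q<1$, we have $\int_G(\Lambda+1/d)^q\,dx\le C_q$, where $C_q$ depends additionally on $q$.*

**Proof.** We first consider $1/d$. Choose finitely many unit vectors $\omega_j$ forming an $\alpha/2$-net of the unit sphere. For $t>0$, let $A_j$ be the set of $x\in G$ such that $x+s\omega_j\notin G$ whenever $2t/\alpha\le s\le s_0$. By Assumption 2.1 at a nearest boundary point, the sets $A_j$ cover $\{x\in G:d(x)<t\}$.

On a line parallel to $\omega_j$, two points of $A_j$ at distance at most $s_0$ are at distance less than $2t/\alpha$. Fubini's theorem gives $|A_j|\le Ct$. It follows that $\int_Gd^{-q}\,dx\le C_q$.

Next fix $x_0\in G$, and put $R=d(x_0)/8$. Apply Lemma 2.2(ii) with $y$ an optimal exit point. It shows that, for a suitable $C$, the function $f=C\|\cdot-x_0\|^2/R-V^0$ is convex on $B_{4R}(x_0)$. Its Lipschitz constant there is at most $C$. Hence the restriction $\mu$ of the measure $\Delta f$ to $B_{3R}(x_0)$ has mass at most $CR^{n-1}$. Let $\mu^*(x)=\sup_{t>0}t^{-n}\mu(B_t(x))$. The Hardy–Littlewood inequality [16, Chapter I] gives

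$$|\{\mu^*>t\}|\le C\mu(\mathbb R^n)/t\le CR^{n-1}/t.\tag{5.1}$$

For $x\in\mathcal D\cap B_R(x_0)$, the function $g(z)=f(x+z)-f(x)-\langle Df(x),z\rangle$ is convex and nonnegative, and $g(0)=0$. Suppose that $\|z\|=s\le R$. Then $g(z)$ is at most the mean of $g$ over $B_s(z)$, and so at most $2^n$ times its mean over $\partial B_{2s}(0)$. By Green's formula,

$$g(z)\le C\int_0^{2s}t^{1-n}\mu(B_t(x))\,dt\le C\mu^*(x)\|z\|^2.$$

For $\|z\|>R$ we use the Lipschitz property of $V^0$ instead. Together these bounds give $\Lambda(x)\le C(1/R+\mu^*(x))$. By (5.1),

$$\int_{B_{d(x_0)/8}(x_0)}\Lambda^q\,dx\le C_q\,d(x_0)^{n-q}.$$

Divide by $d(x_0)^n$ and integrate over $x_0\in G$. A given $x$ lies in the ball on the left whenever $\|x_0-x\|<d(x)/9$, and then $d(x_0)\le 2d(x)$. Therefore $\int_G\Lambda^q\,dx\le C_q\int_Gd^{-q}\,dx$. ■

**Theorem 5.3** *Let $G$ be a bounded open set satisfying Assumption 2.1, and let $L$ be as in Section 2. The following hold for every selection of minimizers in (3.1).*

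*(i) If $x\in\mathcal D$ and $x^h\to x$ as $h\to0$, then $u^h(x^h)\to u^0(x)$. Moreover, $u^h\to u^0$ uniformly on every compact subset of $\mathcal D$.*

*(ii) For all $x\in\mathcal D$ and $0<h\le1/2$,*
$$\|u^h(x)-u^0(x)\|^2\le Ch\Big(\Lambda(x)+\frac1{d(x)}\Big)\log\Big(2+\Lambda(x)+\frac1{\rho(x)+h}\Big).$$

**Proof.** The first assertion follows from Lemmas 5.1(i) and 3.3.

To obtain uniformity, suppose that $x_k\to x$ in $\mathcal D$. Choose $h_k\to0$ so that $u^{h_k}(x_k)-u^0(x_k)\to0$. Since $u^{h_k}(x_k)\to u^0(x)$, the function $u^0$ is continuous on $\mathcal D$. A failure of uniform convergence on a compact subset of $\mathcal D$ would now contradict the first assertion along a subsequence.

If $[x]\in G^h$, part (ii) follows from Lemmas 5.1(ii) and 3.3, because $a$ and $b$ are Lipschitz and $h\le\eta_h(x)$. If $[x]\notin G^h$, then $d(x)\le\sqrt n\,h$, and the estimate follows from the bound on the controls. ■

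**Corollary 5.4** *Assume the hypotheses of Theorem 5.3.*

*(i) If $B_0$ is a compact subset of a region of strong regularity, there is a constant $C(B_0)$ such that*
$$\|u^h(x)-u^0(x)\|\le C(B_0)\sqrt{h/d(x)}\qquad\text{for all }x\in B_0\cap G.$$

*(ii) There is a function $\Phi$, independent of $h$, with $\|\Phi\|_{L^p(G)}\le C_p$ for every $1\le p<2$, such that*
$$\|u^h(x)-u^0(x)\|\le\Phi(x)\sqrt{h\log(1/h)}\qquad\text{for all }x\in\mathcal D.$$

*(iii) If $G$ satisfies the exterior ball condition with radius $\rho_0$, then (ii) holds with $\sqrt h$ in place of $\sqrt{h\log(1/h)}$, and with $C_p$ depending also on $\rho_0$.*

**Proof.** Part (i) follows from Theorem 5.3(ii) and Lemma 2.3. For (ii) and (iii), put $N=\Lambda+1/d$ and take $\Phi=C\sqrt{N\log(2+N)}$. Use $\rho\ge0$ in the first case and $\rho\ge\rho_0$ in the second. Lemma 5.2 with $p/2<q<1$ gives the bound on $\Phi$. ■

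We finish this section by returning to the setting of [8], where there is no staircase.

**Theorem 5.5** *Let $B_0$ be a compact subset of a region of strong regularity $Q$. Suppose that $Q\cap\partial G$ lies in a hyperplane $\{x_n=\beta\}$, and restrict $h$ so that $\beta\in h\mathbb Z$. Then*
$$\|u^h(x)-u^0(x)\|\le C(B_0)\,h\qquad\text{for all }x\in B_0\cap G^h.$$

**Proof.** We may assume that $h$ is small. In this proof $N$ denotes a compact subset of $Q$, and constants may depend on it. We extend $u^0$ to a neighborhood of $Q$ as $b-aD\tilde V$.

By Lemma 2.3, $G$ is locally a half space near each point of $Q\cap\partial G$. Since $\beta\in h\mathbb Z$, all neighbors of points in $N\cap G^h$ lie in $Q$, where $V^0=\tilde V$.

Put $E=V^h-V^0$. Lemmas 2.3 and 4.3 give $|E|\le Ch$ on compact subsets of $Q$. For $y\in N$ and $\|u\|\le U$, the DPE gives

$$F(y,u):=\mathcal L_u^h\tilde V(y)+L(y,u)=\tfrac12\big\langle u-u^0(y),a^{-1}(y)(u-u^0(y))\big\rangle+R(y,u).\tag{5.2}$$

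Here $R=\mathcal L^h_u\tilde V-\langle u,D\tilde V\rangle$ satisfies $|R|+\|D_yR\|\le Ch$ near $N$.

*Step 1: A boundary estimate.* We claim that

$$|E|\le Ch\,d\qquad\text{on }N\cap h\mathbb Z^n.\tag{5.3}$$

Fix $\delta>0$ so that the closed $3\delta$-neighborhood of $N$ in $\overline G$ lies in $Q$. It suffices to consider $y_1\in N\cap G^h$ with $d(y_1)<\delta$. Let $y_0$ be a nearest boundary point, and put $P=G^h\cap B_\delta(y_0)$. With $g=\|\cdot-y_0\|^2$ and $\varepsilon=A'h$, define $W^\pm=\tilde V\pm\varepsilon(A\tilde V+g)$. Then

$$\mathcal L_u^hW^\pm+L=(1\pm\varepsilon A)F\mp\varepsilon(AL-\mathcal L_u^hg).$$

Choose $A$ so that $AL-\mathcal L_u^hg\ge1$ on $P$ for $\|u\|\le U$. We have $F(y,u^0(y))\le Ch$ and $F(y,u^h(y))\ge-Ch$. Hence $W^+$ and $W^-$ satisfy the strict inequalities of Lemma 3.2 when $A'$ is large and $\varepsilon A\le1$.

A point of $\partial^hP$ either lies on $\partial G$, where $E=0$, or satisfies $g\ge\delta^2$. Thus $W^-\le V^h\le W^+$ on $\partial^hP$ for large $A'$, and so also on $P$. Evaluating at $y_1$ proves (5.3).

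*Step 2: A first bound on the control.* For $e\in\{\pm he_1,\dots,\pm he_n\}$, let $\Delta_e(y)=(E(y+e)-E(y))/h$. Applying (5.3) on a slightly larger compact set gives

$$|\Delta_e|\le C(d+h)\qquad\text{on }N\cap h\mathbb Z^n.\tag{5.4}$$

By Lemma 3.3,

$$\|u^h-u^0\|\le C\big(\max_e|\Delta_e|+h\big)\qquad\text{on }N\cap G^h.\tag{5.5}$$

We deduce that

$$\|u^h-u^0\|\le C\sqrt h\qquad\text{on }N\cap G^h.\tag{5.6}$$

If $d(y)\le\sqrt h$, this follows from (5.4) and (5.5). Otherwise, apply Corollary 4.2 with a multiple $r$ of $h$ between $\sqrt h\,d(y)$ and $2\sqrt h\,d(y)$, and use (5.3) and Lemma 3.3.

*Step 3: A weight adapted to the trajectories.* Let $\Gamma$ be as in Lemma 2.3. Its trajectories are flow lines of $u^0$, and $\langle u^0,D\tilde V\rangle\le-\kappa$ on $Q$. Continue each of them beyond its exit point for a fixed short time. This produces a compact set $\Gamma'$ with $\Gamma'\cap\overline G=\Gamma$, and the new end points are at a positive distance from $\overline G$.

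Let $\zeta=\operatorname{dist}(\cdot,\Gamma')^2$, and now take $N=\{y\in\overline G:\zeta(y)\le4\delta_1^2\}$. For small $\delta_1$, this is a compact subset of $Q$, and a point $\bar y\in\Gamma'$ nearest to $y\in N$ is not one of the new end points. The flow line from $\bar y$ then stays in $\Gamma'$ for a short time, so $\langle u^0(\bar y),y-\bar y\rangle\le0$.

Let $y\in N\cap G^h$ and $u=u^h(y)$. Since $\zeta\le\|\cdot-\bar y\|^2$ with equality at $y$, (5.6) gives

$$\mathcal L_u^h\zeta(y)\le2\langle u-u^0(\bar y),y-\bar y\rangle+Ch\le C(h+\zeta(y)).$$

For $\gamma>0$, (5.6) also gives $\mathcal L_u^he^{\gamma\tilde V}\le(-\gamma\kappa+C_\gamma\sqrt h)e^{\gamma\tilde V}$ at $y$. Between neighboring lattice points, $h+\zeta$ changes by at most $2\sqrt h\,(h+\zeta)$. Put $\Psi=e^{\gamma\tilde V}(h+\zeta)$. The product rule for differences shows that, when $h$ is small in terms of $\gamma$,

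$$\mathcal L_u^h\Psi(y)\le(C-\gamma\kappa/2)\Psi(y),\qquad\Psi(y+e)\le2\Psi(y),\tag{5.7}$$

where $C$ does not depend on $\gamma$.

*Step 4: The first order bound.* Let $\Theta$ be the maximum of $\Delta_e(y)/\Psi(y)$ over all $e$ and all lattice points $y\in N$, attained at $(y,e)$. We show that $\Theta\le C$, and may assume that $\Theta>0$. If $d(y)\le h$ or $\zeta(y)\ge\delta_1^2$, this follows from (5.4).

Otherwise $y$ and its neighbors lie in $N\cap G^h$. With $u=u^h(y)$, the quantity $\mathcal L_u^hE+F(\cdot,u)$ vanishes at $y$ and is nonnegative at $y+e$. Subtracting and using (5.2), we get

$$0\le\mathcal L_u^h\Delta_e(y)+C\big(\|u-u^0(y)\|+h\big).$$

By maximality, $\mathcal L_u^h\Delta_e(y)\le\Theta\mathcal L_u^h\Psi(y)$. The identity $-\Delta_{e'}(y)=\Delta_{-e'}(y+e')$ gives $|\Delta_{e'}(y)|\le2\Theta\Psi(y)$ for every $e'$. Hence (5.5) and (5.7) imply

$$0\le(C-\gamma\kappa/2)\,\Theta\Psi(y)+Ch.$$

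Fix $\gamma$ so that the first factor is at most $-1$. Since $\Psi\ge h$ on $N$, we conclude that $\Theta\le C$.

On $B_0$ we have $\zeta=0$. Using the same identity for $-\Delta_e$, we obtain $|\Delta_e|\le Ch$ on $B_0\cap G^h$. The theorem follows from (5.5). ■

## 6 Examples

We now show that the bounds in parts (i) and (iii) of Corollary 5.4 have the right order. Take $n=2$ and $L(x,u)=(1+\|u\|^2)/2$. Then $V^0=d$, and we may take $K=1$. The minimization in (3.1) separates by coordinates and gives

$$|u_i^h|=\max\big(-D_i^{h,+}V^h,\ D_i^{h,-}V^h,\ 0\big),\qquad\|u^h\|=1\quad\text{on }G^h.\tag{6.1}$$

This is the scheme of Rouy and Tourin [14]. Both examples rest on the following lemma, which describes the effect of one step of the staircase. Set $t_0=10^{-4}$.

**Lemma 6.1** *Let $s\in h\mathbb Z$ satisfy $0<s\le2\sqrt h$ and $(s,h)\notin G$. Suppose that every lattice point $y\notin G$ with $|y_1|<1$ and $0<y_2<1$ satisfies*

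$$|y_1|\ge s\qquad\text{and}\qquad y_1^2\ge y_2.\tag{6.2}$$

*Let $t\in h\mathbb Z$ with $h\le t\le t_0$. Suppose that $u^0$ is defined, with $|u_1^0|\le3\sqrt h$, on $J=\{(x_1,t)\in h\mathbb Z^2:0\le x_1<s\}$. Then*

$$\sum_{x\in J}\|u^h(x)-u^0(x)\|\ge\frac14,\qquad\max_{x\in J}\|u^h(x)-u^0(x)\|\ge\frac1{28}\sqrt{h/t}.$$

**Proof.** Put $R=4t$, let $\ell$ be the least multiple of $h$ with $\ell\ge s\sqrt{2R}$, and let $\xi=s-\ell$. Then $0<\ell\le s$ and $\ell\le s\sqrt{8t}+h\le7\sqrt{ht}$.

Let $y_*=(\xi,R)$. Points of $B_R(y_*)$ lie in the rectangle of the hypothesis and satisfy $(y_1-\xi)^2<2Ry_2$. On the other hand, (6.2) implies

$$(y_1-\xi)^2\ge(|y_1|-\xi)^2\ge y_1^2\ell^2/s^2\ge2Ry_2.$$

Thus $P=B_R(y_*)\cap h\mathbb Z^2$ is contained in $G^h$.

Define $w(y)=R-\|y-y_*\|$ when $\|y-y_*\|\ge R/2$, and $w(y)=3R/4-\|y-y_*\|^2/R$ otherwise. Then $\|Dw\|\le1$, and $Dw$ is Lipschitz with constant $2/R$. For $\|u\|=1$ we therefore have $L=1$ and $\mathcal L_u^hw\ge-1-\sqrt2\,h/R$. Also, $w\le0$ outside $B_R(y_*)$. Lemma 3.2(ii) applies on $P$ to $W=w/(1+2h/R)$ and gives

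$$V^h(\xi,t)\ge\frac t{1+h/(2t)}\ge t-\frac h2.$$

Since $V^h(s,h)=0$, Lemma 3.1 gives $V^h(s,t)\le t-h$.

Let $J'$ consist of the $\ell/h$ points of $J$ with $x_1\ge\xi$. They lie in $G^h$ by (6.2). From (6.1),

$$\sum_{x\in J'}|u_1^h(x)|\ge\frac{V^h(\xi,t)-V^h(s,t)}h\ge\frac12,$$

whereas $\sum_{J'}|u_1^0|\le3\ell/\sqrt h\le21\sqrt t\le1/4$. The errors on $J'$ thus sum to at least $1/4$. Since $J'$ has at most $7\sqrt{t/h}$ points, the bound on the maximum follows. ■

**Example 1:** Let $G$ be the open unit disc with center $x_c=(0,1)$. The set $\overline G\setminus\{x_c\}$ is a region of strong regularity, so Corollary 5.4(i) applies on the closed annulus $1/2\le\|x-x_c\|\le1$.

**Theorem 6.2** *For this disc and every $t\in h\mathbb Z$ with $h\le t\le t_0$, there is $x\in G^h$ such that*
$$t-3h\le d(x)\le t\qquad\text{and}\qquad\|u^h(x)-u^0(x)\|\ge\frac1{28}\sqrt{h/t}.$$

**Proof.** Let $s$ be the least positive multiple of $h$ with $s^2\ge2h-h^2$. Then $(s,h)\notin G$ and $s\le2\sqrt h$. A lattice point $y\notin G$ with $0<y_2<1$ satisfies
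$$y_1^2\ge2y_2-y_2^2\ge\max(y_2,\,2h-h^2),$$
which gives (6.2). On $J$ we have $1-t\le\|x-x_c\|\le1-t+3h$ and $|u_1^0(x)|=x_1/\|x-x_c\|\le3\sqrt h$. Lemma 6.1 completes the proof. ■

Taking $t$ near $t_0$, we see that the maximum error on the fixed interior annulus $t_0/2\le d(x)\le1/2$ has exact order $\sqrt h$. Taking $t=h$, we see that the error next to the boundary is at least $1/28$ for every $h\le t_0$. The uniform convergence in [8, Corollary 5.6] therefore does not extend up to a curved boundary.

**Example 2:** Let $h=k^{-2}$ for a positive integer $k$. Let $G_k$ be the open square of side $10$ whose lower side is centered at the origin and lies on the line $x_2=x_1/k$. These squares are congruent, so Corollary 5.4(iii) gives $\|u^h-u^0\|_{L^p(G_k)}\le C_p\sqrt h$ for $1\le p<2$, with $C_p$ independent of $k$.

**Theorem 6.3** *For all sufficiently large $k$, with $h=k^{-2}$,*
$$\|u^h-u^0\|_{L^1(G_k)}\ge\frac{t_0}{12}\sqrt h.$$

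**Proof.** For $0\le j<k$, move the origin to the lattice point $(j\sqrt h,jh)$ on the lower side, and take $s=\sqrt h=kh$. Then $(s,h)\in\partial G_k$. An exterior lattice point in the rectangle of Lemma 6.1 satisfies $h\le y_2\le\sqrt h\,y_1$, which implies (6.2). Near this part of the boundary, $u^0$ is the constant outer normal, so $|u_1^0|\le\sqrt h$.

Apply Lemma 6.1 for each $j$ and each $t\in h\mathbb Z\cap[t_0/2,t_0]$. For large $k$ there are at least $kt_0/(3h)$ such pairs. The corresponding sets $J$ are disjoint, and their lattice cells lie in the part of $G_k$ where $u^0$ is constant. Each pair therefore contributes at least $h^2/4$ to the $L^1$ norm. Since $kh=\sqrt h$, the result follows. ■

The domain in this example rotates with $h$. Theorem 6.3 shows that the order in Corollary 5.4(iii) is optimal for constants with the stated dependence. It does not exclude faster $L^p$ convergence on a particular fixed domain.

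## References

[1] M. Akian and S. Liu, *Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem*, arXiv:2407.06969.

[2] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, Boston, 1997.

[3] A. Basti and F. Camilli, *$L^p$ error estimates for numerical approximation of convex Hamilton-Jacobi equations*, arXiv:2512.24051.

[4] M. Boué and P. Dupuis, *Markov chain approximations for deterministic control problems with affine dynamics and quadratic cost in the control*, SIAM Journal on Numerical Analysis, 36 (1999), pp. 667–695.

[5] Y. Brenier and S. Osher, *The discrete one-sided Lipschitz condition for convex scalar conservation laws*, SIAM Journal on Numerical Analysis, 25 (1988), pp. 8–23.

[6] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

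[7] L.-P. Chaintron and S. Daudin, *Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton-Jacobi equations*, arXiv:2506.13255.

[8] P. Dupuis and A. Szpiro, *Convergence of the optimal feedback policies in a numerical method for a class of deterministic optimal control problems*, SIAM Journal on Control and Optimization, 40 (2001), pp. 393–420. Statement numbers refer to the version of September 24, 1998.

[9] D. Inoue, N. Hamamuki, Y. Ito, T. Kashiwabara, N. Saito, and H. Yoshida, *Convergence analysis of an upwind finite-difference scheme for Hamilton-Jacobi-Bellman equations*, arXiv:2301.06415.

[10] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer-Verlag, New York, 1992.

[11] C.-T. Lin and E. Tadmor, *$L^1$-stability and error estimates for approximate Hamilton-Jacobi solutions*, Numerische Mathematik, 87 (2001), pp. 701–735.

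[12] Z. Liu, H. V. Tran, and Y. Yu, *Sharp global and almost everywhere convergence rates for periodic homogenization of viscous quadratic Hamilton-Jacobi equations*, arXiv:2604.19948.

[13] H. Nessyahu and E. Tadmor, *The convergence rate of approximate solutions for nonlinear scalar conservation laws*, SIAM Journal on Numerical Analysis, 29 (1992), pp. 1505–1519.

[14] E. Rouy and A. Tourin, *A viscosity solutions approach to shape-from-shading*, SIAM Journal on Numerical Analysis, 29 (1992), pp. 867–884.

[15] K. Soga, *Stochastic and variational approach to finite difference approximation of Hamilton-Jacobi equations*, arXiv:1803.08593.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[17] A. Szpiro and P. Dupuis, *Second order numerical methods for first order Hamilton-Jacobi equations*, SIAM Journal on Numerical Analysis, 40 (2002), pp. 1136–1183.
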